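# Slow Mixing of the Distributed Flip Dynamics above the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of the distributed flip dynamics, a parallel Markov chain on the $k$-colorings of an $n$-vertex graph of maximum degree $\Delta$. Each step activates every small two-colored component with probability $\alpha$, and conflicting activations cancel. Carlson, Frishberg, and Vigoda (2023) proved $O(\log n)$ mixing for $k>(11/6-\delta)\Delta$, where $\delta$ and $\alpha k$ are suitable small constants, and left the stationary distribution undetermined. The sequential Glauber dynamics has since been shown to mix in polynomial time for all $k\ge\Delta+2$. We show that the distributed chain does not. For every fixed value of $\alpha k$ there is an $\varepsilon>0$ such that, for all large $k$, the mixing time is $\exp(\Omega(n/k))$ on an infinite family of bipartite graphs with $k\ge(1+\varepsilon)\Delta$. For any fixed $\gamma>1$, the same holds with $k\ge\gamma\Delta$ once the constant $\alpha k$ exceeds $C\gamma\log\gamma$, and this order is optimal for large $\gamma$. The cause is the stationary distribution, which we determine exactly.

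## 1 Introduction

This paper shows that a natural way of parallelizing a Markov chain can create a phase transition that the sequential chain does not have. Our setting is the sampling of proper $k$-colorings of an $n$-vertex graph of maximum degree $\Delta$.

The Glauber dynamics recolors one random vertex per step. Jerrum [Jer] proved that it mixes rapidly when $k>2\Delta$. Vigoda [Vig] reached $k>11\Delta/6$ with the flip dynamics, which exchanges the two colors on a small two-colored component, called a cluster. The constant was later lowered in [CDMPP, CV]. Very recently, Mizgerd [Miz] proved polynomial mixing of the Glauber dynamics for every $k\ge\Delta+2$; see [Miz] for concurrent work. This is within one color of the uniqueness threshold on the regular tree [Jon].

In the distributed setting, Fischer and Ghaffari [FG] and Feng, Hayes, and Yin [FHY18] gave parallel chains that mix in $O(\log n)$ rounds when $k>(2+\varepsilon)\Delta$. Carlson, Frishberg, and Vigoda [CFV] introduced the *distributed flip dynamics*, which activates each cluster with probability $\alpha$ and cancels conflicting activations. For a small constant value of $\alpha k$, they obtained $O(\log n)$ mixing slightly below $k=11\Delta/6$. They report an example of Hayes showing that the chain is not symmetric, and they leave its stationary distribution open.

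We prove that the chain is reversible, and that it gives a coloring with $K$ clusters weight $(1-\alpha)^{-K}$. We then show that this bias destroys rapid mixing. Fix $\gamma>1$ and a value $\alpha k\ge C\gamma\log\gamma$, where $C$ depends only on the maximum cluster size. For all large $k$, the mixing time is exponential in $n$ on an infinite family of graphs with $k\ge\gamma\Delta$, whatever the flip probabilities. In particular, no fixed value of $\alpha k$ works for all $k\ge(1+\varepsilon)\Delta$ and all $\varepsilon>0$. For large $\gamma$ we prove a converse: mixing is polynomial in $n$ when $\alpha k\le c\gamma\log\gamma$ and $\alpha\le1/2$. Formal statements are in Section 2.4.

### 1.1 Motivation

Activating moves at random and discarding conflicts is a standard way to break symmetry. When $\alpha k$ is small, conflicts affect a small fraction of the moves, so one might expect the parallel chain to inherit the threshold of the sequential one. This is what happens at $11/6$ in [CFV]. After [Miz], it is natural to ask whether it continues down to $\Delta+2$.

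The exponential lower bounds that we know of for such chains need fewer than $\Delta$ colors. Łuczak and Vigoda [LV] proved one for flips of unbounded size with $k=O(\Delta/\log\Delta)$. On random regular bipartite graphs, uniform colorings have several phases when $k<\Delta$ [GSV], and Li, Liu, and Yang [LLY] prove slow mixing for the Potts model in the corresponding regime. For $k\ge\Delta+2$, Mizgerd [Miz] uses opposite imbalances of two colors on a bipartite graph to slow the Glauber dynamics by a factor of order $k/(k-\Delta)$. We show that conflicts reward such imbalances enough to create an exponential bottleneck.

Our bounds concern this chain and not the LOCAL model itself, where single-site chains can be simulated without bias [FHY21, LY]. We also leave open whether the chain mixes rapidly for $k=(1+\varepsilon)\Delta$ when $\alpha k$ is much smaller than $\varepsilon$.

### 1.2 Technical Contribution

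Explicit stationary laws are known for some other parallel processes, including synchronous spin updates [Per] and random access protocols with collisions [JW]. Here the law comes from a partition of the transitions into hypercubes. The same partition shows that the chain cannot jump over a bottleneck, although one step recolors $\Omega(n)$ vertices.

Following [DFJ, GSV], we find the bottleneck in a random bipartite graph by classifying colorings according to the sizes of their color classes. There are two difficulties.

First, the barrier involves only two colors and has height $e^{\Theta(n/k)}$. This is far smaller than the error in our estimates of the weights. We therefore estimate *ratios* of weights directly, with the switching method [McK]. Each switching passes through an arbitrary third color, and averaging over that color makes the estimate accurate enough.

Second, we must locate a trap for every activation rate. We use Landau's classical principle that a cubic term makes a phase transition discontinuous. Unbalancing the two sides of the graph creates such a term, and a transcendence theorem of Ax [Ax] shows that it cannot vanish along the whole critical curve.

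## 2 Distributed Flip Dynamics

### 2.1 Preliminaries

Let $\Omega$ be the set of proper $k$-colorings of $G=(V,E)$, where $k\ge\Delta+2$ and $\Delta\ge1$. Logarithms are natural. Fix an integer $\ell\ge1$; the chain of [CFV] has $\ell=6$. A connected component is *small* if it has at most $\ell$ vertices, and $s(H)$ is the number of small components of a graph $H$.

### 2.2 Clusters

A *cluster* of $\sigma\in\Omega$ is a pair $S=(U,\{c,c'\})$, where $c\ne c'$ and $U$ is a small component of the subgraph induced by the colors $c,c'$. Flipping $S$ exchanges these colors on $U$ and gives a coloring $\sigma^S$. As in [CFV], each vertex $v$ also has a *trivial* cluster $(\{v\},\{\sigma(v)\})$, whose flip does nothing. Let $K(\sigma)\le nk$ be the total number of clusters.

Two distinct clusters *conflict* if they share a vertex, or if they are joined by an edge and share a color.

### 2.3 Markov Chains

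For an ergodic chain with transition matrix $P$ and stationary distribution $\pi$, the mixing time $T_{\rm mix}$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every start. We use three standard facts [LP, Chapters 7, 12, 13].

- If $0<\pi(\mathcal T)\le1/2$, then $T_{\rm mix}\ge\pi(\mathcal T)/(4Q)$, where $Q=\sum_{\sigma\in\mathcal T,\tau\notin\mathcal T}\pi(\sigma)P(\sigma,\tau)$.
- A reversible chain with absolute spectral gap $\delta$ has $T_{\rm mix}=O(\delta^{-1}\log(4/\pi_{\min}))$.
- If a coupling contracts some metric by a factor $1-\delta$ in expectation, then the absolute spectral gap is at least $\delta$.

### 2.4 Algorithm Description and Results

The chain $\mathcal{MC}_{\rm flip}$ has parameters $\alpha\in(0,1)$ and $f_1,\dots,f_\ell\in[0,1]$ with $f_1>0$. One step is as follows.

1. Activate each cluster independently with probability $\alpha$.
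2. For each active cluster that conflicts with no active cluster, flip it independently with probability $f_i$, where $i$ is its size.

Write $\beta=-\log(1-\alpha)$.

**Theorem 2.1.** *For $k\ge\Delta+2$, the chain $\mathcal{MC}_{\rm flip}$ is ergodic and reversible, with stationary distribution*
$$\pi(\sigma)\propto(1-\alpha)^{-K(\sigma)}=e^{\beta K(\sigma)}.$$

For the main result, let $\tau_{ij}$ be the number of spanning trees of the complete bipartite graph with parts of sizes $i$ and $j$, divided by $i!\,j!$. In particular $\tau_{10}=\tau_{01}=1$. Define
$$F(x,y)=\sum_{1\le i+j\le\ell}\tau_{ij}\,(xe^{-y})^i(ye^{-x})^j,\qquad \theta(t)=F_{xx}(t,t),$$
where subscripts $x,y$ denote partial derivatives.

**Theorem 2.2.** *Fix $\ell\ge1$, $\gamma>1$ and $b>0$ such that*
$$\text{(i)}\ \ b\,\theta(1/\gamma)>\gamma-1\qquad\text{or}\qquad\text{(ii)}\ \ b\ge4\gamma\log(4\gamma).$$
*For every sufficiently large $k$, there are infinitely many bipartite graphs with $\Delta\le k/\gamma$ on which $\mathcal{MC}_{\rm flip}$, with $\alpha=b/k$ and any flip probabilities, has*
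$$T_{\rm mix}\ge\exp(\Omega(n/k)).$$
*The implied constant depends only on $\ell,\gamma,b$. Moreover, there is a constant $C_\ell$ such that (i) or (ii) holds whenever $b\ge C_\ell\,\gamma\log\gamma$.*

For $\ell=6$,
$$\theta(1)=e^{-1}-e^{-2}-\tfrac12e^{-3}-\tfrac43e^{-4}-\tfrac{59}{24}e^{-5}-\tfrac{26}5e^{-6}=0.1537\ldots$$
So for small $\varepsilon$, slow mixing occurs with $k\ge(1+\varepsilon)\Delta$ and $\alpha=7\varepsilon/k$. Since $\theta(10/11)=0.104\ldots$, it also occurs with $k\ge1.1\Delta$ and $\alpha=1/k$. By (ii), it occurs with $k\ge2\Delta$ and $\alpha=17/k$.

The order $\gamma\log\gamma$ is optimal for large $\gamma$.

**Theorem 2.3.** *For every $\ell$ there are $c,\gamma_0>0$ such that the following holds. If $k\ge\gamma_0\Delta$, $\alpha\le1/2$ and $\alpha\Delta\le c\log(k/\Delta)$, then $T_{\rm mix}=O(n^2)$. The implied constant depends on $k,\alpha,f_1$.*

Theorem 2.1 also shows that no tuning of $\alpha$ yields a fast sampler for the uniform distribution.

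**Corollary 2.4.** *Fix $k,\ell\ge4$. On an infinite family of graphs with $\Delta=2$, the chain needs $\Omega(\sqrt n\log n)$ steps to be within total variation distance $1/4$ of uniform from every start. This holds even if $\alpha$ and the $f_i$ depend on $n$.*

## 3 Analysis of the Stationary Distribution and the Bottleneck

### 3.1 Reversibility

Let $I$ be a set of pairwise non-conflicting nontrivial clusters of $\sigma$. Write $\sigma^I$ for the result of flipping them all. Let $p(\sigma,I)$ be the probability that the nontrivial clusters flipped in one step from $\sigma$ are exactly those in $I$. With $\pi$ as in Theorem 2.1, put $\omega(\sigma,I)=\pi(\sigma)p(\sigma,I)$.

**Lemma 3.1.** *For every $I'\subseteq I$, the members of $I$ are clusters of $\sigma^{I'}$, and $\omega(\sigma^{I'},I)=\omega(\sigma,I)$.*

*Proof.* It suffices to treat $I'=\{S\}$. Clearly $S$ is a cluster of $\sigma^S$. Let $T$ be another cluster of $\sigma$ that does not conflict with $S$. The flip changes no vertex of $T$. If it changes a neighbor of $T$, then neither the old nor the new color is a color of $T$. Thus $T$ is a cluster of $\sigma^S$. The same holds with $\sigma$ and $\sigma^S$ exchanged.

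Hence the set $\mathcal R$ of clusters outside $I$ that conflict with no member of $I$ is the same in both colorings. The outcome is $I$ exactly when three independent events occur:

- every member of $I$ is active and wins its flip coin;
- every cluster outside $I\cup\mathcal R$ is inactive;
- the procedure, run on $\mathcal R$ alone, flips no nontrivial cluster.

The first and third events have the same probabilities for $\sigma$ and $\sigma^S$. The second has probability $(1-\alpha)^{K(\sigma)-|I|-|\mathcal R|}$, and multiplication by $\pi(\sigma)$ cancels the dependence on $K(\sigma)$. ∎

*Proof of Theorem 2.1.* Take $I'=I$ and sum over all $I$ with $\sigma^I=\tau$. This gives $\pi(\sigma)P(\sigma,\tau)=\pi(\tau)P(\tau,\sigma)$. Staying put and all single-vertex recolorings have positive probability, so the chain is ergodic for $k\ge\Delta+2$. ∎

*Proof of Corollary 2.4.* Take $m$ disjoint four-cycles and $m$ isolated vertices. Suppose the chain is within $1/4$ of uniform at time $t$ from every start. By averaging, so is $\pi$.

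A four-cycle has $4k-3$ clusters if it uses two colors, and $4k-4$ otherwise. The number of two-colored cycles is therefore binomial under both distributions, with odds that differ by the factor $e^\beta$. Chebyshev's inequality forces $\alpha=O(m^{-1/2})$.

Start every isolated vertex with color 1. At time $t$, each independently has color 1 with probability $1/k+(1-1/k)(1-kq)^t$, where $q=\alpha f_1(1-\alpha)^{k-1}\le\alpha$. Chebyshev's inequality now forces $(1-kq)^t=O(m^{-1/2})$, so $t=\Omega(\sqrt m\log m)$. ∎

*Remark.* The bias can be removed by changing what is activated. Give each pair $(v,c)$ its own object, consisting of $v$, the colors $\{\sigma(v),c\}$, and the first $\ell+1$ vertices (or all, if fewer) of a fixed-order breadth-first search of its two-colored component. Keep the conflict rule, and let only objects with at most $\ell$ vertices flip. There are always $nk$ objects, so the proof of Lemma 3.1 shows that this chain is symmetric. We do not analyze its mixing time.

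For $\mathcal T\subseteq\Omega$, let $\partial\mathcal T$ be the set of colorings in $\mathcal T$ that leave $\mathcal T$ under the flip of some single cluster.

**Lemma 3.2.** *If $0<\pi(\mathcal T)\le1/2$, then $T_{\rm mix}\ge\pi(\mathcal T)/(4n\,\pi(\partial\mathcal T))$.*

*Proof.* The pairs $(\sigma,I)$ are partitioned into hypercubes $\{(\sigma^{I'},I):I'\subseteq I\}$ of dimension at most $n$. By Lemma 3.1, $\omega$ is constant on each cube. The transition $\sigma\to\sigma^I$ sends a corner to its antipode.

Suppose that $a$ corners of a cube lie in $\mathcal T$ and $a'$ do not. At most $\min(a,a')$ corners in $\mathcal T$ have their antipode outside $\mathcal T$. The hypercube has edge expansion 1, so at least $\min(a,a')$ of its edges leave $\mathcal T$. Hence at least $\min(a,a')/n$ corners lie in $\partial\mathcal T$. Summing over cubes with weights $\omega$ gives $Q\le n\,\pi(\partial\mathcal T)$. ∎

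### 3.2 Overview

From here through Section 5, fix $\ell$ and $b$, and let $\alpha=b/k$. For a finitely supported probability measure $\rho$ on $[0,\infty)^2$, define
$$\Phi(\rho)=\int(-x\log x-y\log y-xy)\,d\rho(x,y)+b\iint F(x,y')\,d\rho(x,y)\,d\rho(x',y').$$
Here $\rho$ will describe the scaled sizes of the color classes on the two sides of a random bipartite graph. The first term counts colorings, and the second is the contribution of $\beta K$. Put
$$A(x,y)=\frac1x-bF_{xx}(x,y),\qquad B(x,y)=\frac1y-bF_{yy}(x,y).$$

**Definition 3.3.** A point $z\in(0,\infty)^2$ is *stable* if $\begin{pmatrix}A&1\\1&B\end{pmatrix}$ is positive definite at $z$. It is *metastable* if it is stable and some finitely supported $\rho$ on $(0,\infty)^2$ with mean $z$ has $\Phi(\rho)>\Phi(\delta_z)$.

The metastable points form an open set, as one sees by translating $\rho$.

**Lemma 3.4.** *If $\gamma>1$ and $(0,1/\gamma)^2$ contains a metastable point, then the mixing time conclusion of Theorem 2.2 holds.*

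To prove this, fix a rational point $\bar z=(\bar x,\bar y)\in(0,1)^2$. Let $M$ be a large multiple of its denominators, and put $N=kM$. We consider bipartite graphs with sides $L,R$ of sizes $\bar xN,\bar yN$.

For a coloring, let $L_c,R_c$ be the classes of color $c$ on the two sides. Its *profile* is $\mathbf z=(z_1,\dots,z_k)$, where
$$z_c=(x_c,y_c)=(|L_c|/M,\ |R_c|/M).$$
More generally, a profile is any such vector with mean $\bar z$ whose entries are nonnegative multiples of $1/M$. For fixed $k$, the number of profiles is polynomial in $M$. Let $Z(\mathbf z)$ be the sum of $e^{\beta K(\sigma)}$ over the colorings with profile $\mathbf z$, and let
$$J(\mathbf z)=k\,\Phi\Big(\frac1k\sum_c\delta_{z_c}\Big).$$
Given $\kappa>1$, call a profile *admissible* if all its entries lie in $[1/\kappa,\kappa]$. The following key estimate is proved in Section 4.

**Lemma 3.5.** *Fix $\bar z$, $\kappa$, $\varepsilon>0$, and $\lambda$ with $\max(\bar x,\bar y)<\lambda<1$. For all large $k$, and then all large $M$, there is a bipartite graph on $L\cup R$ with $\Delta\le\lambda k$ such that all admissible $\mathbf z,\mathbf z'$ have positive weight and*
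$$\left|\frac1M\log\frac{Z(\mathbf z')}{Z(\mathbf z)}-\big(J(\mathbf z')-J(\mathbf z)\big)\right|\le\varepsilon\|\mathbf z'-\mathbf z\|_1.$$

*Proof of Lemma 3.4.* Choose a rational metastable point $\bar z$ and a number $\lambda$ with $\max(\bar x,\bar y)<\lambda<1/\gamma$. Let $\rho$ witness metastability, with $\Phi(\rho)=\Phi(\delta_{\bar z})+3\eta$. Let $2\nu>0$ be the least eigenvalue of the matrix in Definition 3.3 at $\bar z$.

Choose $\kappa$ so that $(1/\kappa,\kappa)^2$ contains $\bar z$ and the support of $\rho$. Then choose $r>0$ small, and $\varepsilon$ smaller still. Take the graph of Lemma 3.5, and let
$$\mathcal T=\{\sigma:\ \|z_c-\bar z\|_2\le r\text{ for every color }c\}.$$
This set is nonempty, since the constant profile has positive weight.

*The set $\mathcal T$ has small mass.* By continuity, every profile $\mathbf z$ of $\mathcal T$ has $J(\mathbf z)\le k(\Phi(\delta_{\bar z})+\eta)$. Assign $\lfloor k\rho(w)\rfloor$ colors to each atom $w$ of $\rho$, and the other colors to $\bar z$. Translate all points by $O(1/k)$ to restore the mean, and round. This gives an admissible $\mathbf z^*$ with $J(\mathbf z^*)\ge k(\Phi(\delta_{\bar z})+2\eta)$. By Lemma 3.5,
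$$Z(\mathbf z)\le e^{-(\eta-2\kappa\varepsilon)N}Z(\mathbf z^*).$$
Thus $\pi(\mathcal T)\le1/2$ for large $M$.

*Its boundary has much smaller mass.* One flip changes a profile by $O(1/M)$. So a profile $\mathbf z$ of $\partial\mathcal T$ has a color $c$ with $\|z_c-\bar z\|_2\ge r/2$. Since the mean is $\bar z$, some color $c'$ has $\langle z_c-\bar z,z_{c'}-\bar z\rangle\le0$. Write $z_c=m+d$ and $z_{c'}=m-d$, so that $r/4\le\|d\|_2\le r$.

For $t\in[-1,1]$, let $j(t)$ be the value of $J$ after these two points are replaced by $m+td$ and $m-td$. The function $j$ is even. The Hessian of $J$ in either point is within $O(r+1/k)$ of minus the matrix of Definition 3.3 at $\bar z$. The mixed derivatives between the two points are $O(1/k)$. Hence $j''\le-2\nu\|d\|_2^2$, and
$$j(0)\ge j(1)+\nu r^2/16.$$
The parallelogram law gives $\|m-\bar z\|_2^2\le15r^2/16$. Rounding the vector at $t=0$ therefore gives a profile $\mathbf z'$ of $\mathcal T$ with $\|\mathbf z'-\mathbf z\|_1\le3r$ and $J(\mathbf z')\ge J(\mathbf z)+\nu r^2/20$. By Lemma 3.5, $Z(\mathbf z)\le e^{-\Omega(M)}Z(\mathbf z')$.

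Summing over profiles gives $\pi(\partial\mathcal T)\le e^{-\Omega(M)}\pi(\mathcal T)$. Since $M\ge n/(2k)$, Lemma 3.2 completes the proof. ∎

The next two lemmas supply metastable points. They are proved in Section 5.

**Lemma 3.6.** *If $A(t,t)<1$ for some $0<t<1/\gamma$, then $(0,1/\gamma)^2$ contains a metastable point.*

**Lemma 3.7.** *For every $\ell\ge1$, we have $\theta(1)>0$.*

### 3.3 Proof of Theorem 2.2

We have $A(t,t)=B(t,t)=1/t-b\theta(t)$. Under (i), this is less than 1 for $t$ slightly below $1/\gamma$, so Lemmas 3.6 and 3.4 apply.

Assume (ii). For $t\le1$, the standard generating function for unrooted trees gives
$$F(t,t)\le2\sum_{j\ge1}\frac{j^{j-2}}{j!}(te^{-t})^j=2t-t^2.$$
Let $\rho$ have mass $t/4$ at each of $(4,0)$ and $(0,4)$, and the rest at the origin. Its mean is $(t,t)$. Since $F\ge0$, $F(x,0)=x$ and $F(0,y)=y$,
$$\Phi(\rho)\ge-2t\log4+b(2t-t^2/2).$$
Consequently
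$$\Phi(\rho)-\Phi(\delta_{(t,t)})\ge-2t\log(4/t)+t^2+bt^2/2.$$
By (ii), the right side is positive at $t=1/\gamma$, and hence for $t$ slightly smaller. Moving the atoms slightly toward $(t,t)$ puts them in the open quadrant, while preserving the mean and the strict inequality.

The function $A(t,t)$ is analytic and nonconstant, so we may choose such a $t$ with $A(t,t)\ne1$. If $A(t,t)>1$, then $(t,t)$ is metastable. Otherwise Lemma 3.6 gives a metastable point. In both cases Lemma 3.4 applies.

Finally, by Lemma 3.7 there is $\gamma_1>1$ such that $\theta(1/\gamma)>\theta(1)/2>0$ for $1<\gamma\le\gamma_1$. In that range, $b\ge(2/\theta(1))\gamma\log\gamma$ implies (i), because $\gamma\log\gamma\ge\gamma-1$. For $\gamma\ge\gamma_1$, the bound in (ii) is $O(\gamma\log\gamma)$. ∎

## 4 Switching Analysis for Neighboring Profiles

We now prove Lemma 3.5, with $O(\varepsilon)$ in place of $\varepsilon$. Implied constants may depend on $\ell,b,\bar z,\lambda,\kappa$. They depend on $\varepsilon$ only where indicated, and never on $k$ or $M$.

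Let $G$ contain each edge between $L$ and $R$ independently with probability $1/M$. Let $Z_0(\mathbf z)$ be the number of its proper colorings with profile $\mathbf z$.

### 4.1 Every Profile Has Many Colorings

**Lemma 4.1.** *For each admissible $\mathbf z$, with probability at least $1-e^{-N/k^3}$, either $\Delta>\lambda k$ or*
$$Z_0(\mathbf z)\ge e^{-N/k^{1/4}}\,\mathbf E Z_0(\mathbf z).$$

*Proof.* Put $\delta=k^{-1/3}$ and $p=e^{-2\kappa}$. For each color put
$$n_c=My_c,\qquad p_c=(1-1/M)^{Mx_c}\ge p,\qquad w_c=\frac{n_c}{|R|\,p_c}=\Theta(1/k).$$
Let $m_L$ be the number of assignments to $L$ with the prescribed class sizes. The corresponding number for $R$ is at most $\prod_c(|R|/n_c)^{n_c}$, so
$$\mathbf EZ_0(\mathbf z)\le m_L\prod_cw_c^{-n_c}.\tag{1}$$

Choose one of the assignments to $L$ uniformly, independently of $G$. For $v\in R$, let $\mathcal A_v$ be its set of available colors, and let $W_v=\sum_{c\in\mathcal A_v}w_c$. If $W_v\le1+\delta$, give $v$ each color $c\in\mathcal A_v$ with probability $w_c/(1+\delta)$. In all remaining cases leave $v$ blank.

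Given the assignment to $L$, the events $c\in\mathcal A_v$ are independent with probabilities $p_c$. Thus $\mathbf EW_v=1$. By Hoeffding's inequality, $|W_v-1|\le\delta/2$ with probability $1-e^{-\Omega(k^{1/3})}$, even conditionally on $c\in\mathcal A_v$. So $v$ receives $c$ with probability $(1-\delta+O(\delta^2))n_c/|R|$. It is blank with $c$ available with probability at least $p\delta/4$.

Let $j=\lceil(\log k)/p\rceil$. A given set of $j$ colors misses $\mathcal A_v$ with probability at most $1/k$. Call the outcome *good* if the following hold.

- Each color $c$ is used $n_c-d_c$ times on $R$, where $\delta n_c/2\le d_c\le2\delta n_c$.
- Each color is available at $p\delta|R|/8$ or more blank vertices.
- Each set of $j$ colors misses $\mathcal A_v$ for at most $2|R|/k$ vertices $v$.

The vertices of $R$ behave independently. By Hoeffding's inequality and a union bound, the outcome is good with probability $1-e^{-\Omega(N\delta^2/k^2)}$. By Markov's inequality, with probability at least $1-e^{-N/k^3}$ over $G$, it is good with conditional probability at least $1/2$. Fix such a $G$, and assume $\Delta\le\lambda k$.

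Every good outcome extends to a proper coloring with profile $\mathbf z$. By Hall's theorem, it suffices to show that for each proper subset $S$ of the colors, at most $\sum_{c\in S}d_c$ blank vertices have $\mathcal A_v\subseteq S$. There are three cases.

- If $|S|<(1-\lambda)k$, there are no such vertices.
- If $|S|\ge(1-\lambda)k$ and $S$ omits at least $j$ colors, there are $O(M)$ such vertices, whereas $\sum_{c\in S}d_c=\Omega(\delta N)$.
- If $S$ omits fewer than $j$ colors, then $\Omega(\delta N)$ blank vertices have $\mathcal A_v\not\subseteq S$, whereas $\sum_{c\notin S}d_c=O(j\delta M)$. This suffices because the number of blank vertices is $\sum_cd_c$.

Given $G$, each good outcome has probability at most $m_L^{-1}\prod_cw_c^{n_c-d_c}$. By (1), there are at least $e^{-O(\delta N\log k)}\mathbf EZ_0(\mathbf z)$ good outcomes. A full coloring extends at most $e^{O(\delta N\log k)}$ of them, since at most $2\delta|R|$ vertices are blank. The lemma follows. ∎

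### 4.2 Typical Colorings

For a proper coloring of a bipartite graph,
$$K=n+\sum_{g\ne h}s(G[L_g\cup R_h]).\tag{2}$$
For $v\in L$ and a color $g$, define
$$D(v,g)=\sum_{h\ne g}\Big(s\big(G[L_g\cup\{v\}\cup R_h]\big)-s\big(G[(L_g\setminus\{v\})\cup R_h]\big)\Big).$$
Also put $\varphi_g=\frac1k\sum_hF_x(x_g,y_h)$. For $g\ne c$, let $a(c,g)$ be the number of vertices of $L_c$ at which $g$ is available.

Fix an assignment $\sigma$ with admissible profile, and let $\mathbf P^*$ be the law of $G$ conditioned on $\sigma$ being proper. Under $\mathbf P^*$, the edges with differently colored ends remain independent. Call $\sigma$ *typical* for $G$ if the following hold, together with their analogues with $L$ and $R$ exchanged.

- **(T1)** $|K-\mathbf E^*K|\le k^{2/3}N$.
- **(T2)** For all colors $c,g$, possibly equal, $\sum_{v\in L_c}|D(v,g)-k\varphi_g|\le\varepsilon N$.
- **(T3)** For all $c$, $\sum_{g\ne c}\big(|a(c,g)-Mx_ce^{-y_g}|+|a(g,c)-Mx_ge^{-y_c}|\big)\le\varepsilon N$.

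**Lemma 4.2.** *Under $\mathbf P^*$, condition (T1) fails with probability $e^{-\Omega(k^{1/3}N)}$, and (T2) or (T3) fails with probability $e^{-\Omega_\varepsilon(N)}$.*

*Proof.* We use the Bernstein form of the bounded differences inequality [McD]. If $Y$ is a function of independent edges whose expected number is $m$, and one edge changes $Y$ by at most $C$, then
$$\Pr(|Y-\mathbf EY|\ge t)\le2\exp\Big(-\frac{t^2}{2C^2m+2Ct}\Big).\tag{3}$$

For (T1), apply (3) with $C=2$ and $m=O(kN)$.

For (T3), replace the absolute values by a fixed choice of signs. We obtain a signed sum of $O(N)$ independent indicators, centered up to $o(N)$. Apply Hoeffding's inequality and take a union bound over the at most $4^k$ choices and over $c$.

For (T2), we first compute the mean. Consider the random bipartite graph with sides of sizes $xM,yM$ and edge probability $1/M$. Its expected number of small components is
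$$\sum_{1\le i+j\le\ell}\binom{xM}i\binom{yM}j\,q_{ij}\,(1-1/M)^{i(yM-j)+j(xM-i)},$$
where $q_{ij}=(i!\,j!\,\tau_{ij}+O(1/M))M^{1-i-j}$ is the probability that the chosen vertices induce a connected graph. Divided by $M$, this expression converges to $F$, together with its first derivatives, uniformly on compact sets. So for $v\in L_c$ and $h\notin\{c,g\}$, the $h$-th summand $X_h(v)$ of $D(v,g)$ has mean tending to $F_x(x_g,y_h)$. Hence $\mathbf E^*D(v,g)=k\varphi_g+O(1)$.

Fix signs $e_v\in\{\pm1\}$, and let $Y=\sum_{v\in L_c}\sum_{h\ne g}e_vX_h(v)$. Put $H_h=G[L_c\cup L_g\cup R_h]$. The value $X_h(v)$ is determined by the ball of radius $\ell+1$ around $v$ in $H_h$, and $|X_h(v)|\le1+\deg_{H_h}v$.

Call $(v,h)$ *tame* if every vertex of this ball has degree at most $d$ in $H_h$. Let $Y'$ be the part of $Y$ coming from tame pairs, and let $U$ be the sum of $1+\deg_{H_h}v$ over the other pairs. Then $|Y-Y'|\le U$. Degrees in $H_h$ are binomial with bounded means, so $\mathbf E^*U\le\varepsilon N/8$ for a large enough constant $d=d(\varepsilon)$.

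Changing one edge affects only $O_d(1)$ pairs that are tame before or after the change. Thus it changes $Y'$ by $O_d(1)$. The same holds for $U$, which is a sum over all pairs minus a sum over tame pairs. The graphs $H_h$ have $O(N)$ edges in total in expectation. Applying (3) to $Y'$ and $U$ gives $|Y-\mathbf E^*Y|\le\varepsilon N/2$, except with probability $e^{-\Omega_\varepsilon(N)}$.

There are only $e^{O(N/k)}$ choices of $c$, $g$ and the signs. A union bound proves (T2) for large $k$. ∎

### 4.3 Choosing the Graph

By Markov's inequality and Lemma 4.2, with probability $1-e^{-\Omega_\varepsilon(N)}$ the following holds for every admissible $\mathbf z$. At most $e^{-\Omega(k^{1/3}N)}\mathbf EZ_0(\mathbf z)$ proper colorings with that profile violate (T1), and at most $e^{-\Omega_\varepsilon(N)}\mathbf EZ_0(\mathbf z)$ violate (T2) or (T3).

Each degree exceeds $\lambda k$ with probability $e^{-\Omega(k)}$. Decreasing events are positively correlated, by Harris's inequality, so
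$$\Pr(\Delta\le\lambda k)\ge\exp(-Ne^{-\Omega(k)}).$$
For large $k$ and $M$, this exceeds the sum of all failure probabilities above and in Lemma 4.1. Fix a graph with $\Delta\le\lambda k$ for which none of these failures occurs.

The value $\mathbf E^*K$ depends only on the profile. Measure weights in units of $e^{\beta\mathbf E^*K}\mathbf EZ_0(\mathbf z)$. Lemma 4.1 and (T1) show that $Z(\mathbf z)$ is at least $e^{-O(N/k^{1/4})}$ units. Since $\beta K=O(N)$ always, the colorings violating (T1) weigh $e^{-\Omega(k^{1/3}N)}$ units. The other atypical colorings weigh at most $e^{O(N/k^{1/3})-\Omega_\varepsilon(N)}$ units. Therefore
$$\pi(\sigma\text{ is atypical}\mid\sigma\text{ has profile }\mathbf z)\le e^{-\Omega_\varepsilon(N)}.\tag{4}$$

### 4.4 Switching through a Third Color

Suppose that $\mathbf z,\mathbf z'$ are admissible, and that $\mathbf z'$ is obtained by decreasing $x_c$ and increasing $x_{c'}$ by $1/M$.

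A *switching from $c$ to $c'$* chooses a color $g\notin\{c,c'\}$, a vertex $u\in L_c$ where $g$ is available, and a vertex $w\in L_g$ where $c'$ is available. It recolors $u$ with $g$ and $w$ with $c'$. The result $\sigma'$ is proper, and the inverse operation is a switching from $c'$ to $c$.

Let $W_{cc'}(\sigma)$ be the sum of $e^{\beta(K(\sigma')-K(\sigma))/2}$ over these switchings. Summing $e^{\beta(K(\sigma)+K(\sigma'))/2}$ in two ways gives
$$Z(\mathbf z)\,\mathbf E_\pi[W_{cc'}\mid\mathbf z]=Z(\mathbf z')\,\mathbf E_\pi[W_{c'c}\mid\mathbf z'].\tag{5}$$
Every switching changes $K$ by $O(k)$, so $W_{cc'}=O(MN)$ always.

Now let $\sigma$ be typical. If $u$ and $w$ are at distance more than $\ell+1$, then (2) gives
$$K(\sigma')-K(\sigma)=D(u,g)-D(u,c)+D(w,c')-D(w,g).$$
The closer pairs number $O(Mk^{\ell+1})$, which is negligible for large $M$.

By (T2), the deviations of these four terms from $k\varphi_g,k\varphi_c,k\varphi_{c'},k\varphi_g$ sum to $O(\varepsilon N^2)$ over all pairs $(u,w)$. We have $\beta k=b+O(1/k)$, and all exponents are bounded. Hence, using (T3) in the second line,
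$$\begin{aligned}W_{cc'}(\sigma)&=e^{b(\varphi_{c'}-\varphi_c)/2}\sum_{g\ne c,c'}a(c,g)\,a(g,c')+O(\varepsilon MN)\\&=(1+O(\varepsilon))\,M^2x_c\,e^{-y_{c'}}\,e^{b(\varphi_{c'}-\varphi_c)/2}\sum_gx_ge^{-y_g}.\end{aligned}$$
The main term has order $MN$. So by (4), the same estimate holds for $\mathbf E_\pi[W_{cc'}\mid\mathbf z]$. Substituting it and its analogue for $\mathbf z'$ into (5) gives
$$\log\frac{Z(\mathbf z')}{Z(\mathbf z)}=\log\frac{x_c}{x_{c'}}+y_c-y_{c'}+b(\varphi_{c'}-\varphi_c)+O(\varepsilon).$$
Since $\partial J/\partial x_c=-\log x_c-1-y_c+b\varphi_c$, the right side equals $M(J(\mathbf z')-J(\mathbf z))+O(\varepsilon)$.

The same argument applies on $R$. Any two admissible profiles are joined by $M\|\mathbf z-\mathbf z'\|_1/2$ such moves through admissible profiles. Adding the estimates proves Lemma 3.5. ∎

## 5 Proof of Metastability for Every Activation Rate

### 5.1 The Cubic Term

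The boundary of the stable region lies in the set $AB=1$. The cubic term on that boundary will be $C=A^3B_y-A_x$. We first show that it rarely vanishes.

We use the following case of Ax's theorem [Ax]. *If $g_1,g_2\in\mathbb C[[t]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(g_1,g_2,e^{g_1},e^{g_2})$ has transcendence degree at least 3 over $\mathbb C$.*

**Lemma 5.1.** *The equations $AB=1$ and $C=0$ have at most countably many common solutions in $(0,\infty)^2$.*

*Proof.* Put $u=1/x$, $v=1/y$, $\xi=xe^{-y}$ and $\eta=ye^{-x}$. Then
$$A=u-b\sum\tau_{ij}\big((iu-j)^2-iu^2\big)\xi^i\eta^j.$$
So $A$ is a polynomial in $u,\xi,\eta$. Its leading coefficient in $u$, call it $a(\xi,\eta)$, is nonzero whenever $\xi,\eta>0$: it is negative if $\ell\ge3$ and positive if $\ell\le2$. Similarly, $B$ is a polynomial in $v,\xi,\eta$, and $C$ is a polynomial in all four variables. Setting $\xi=\eta=0$ reduces $A,B,C$ to
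$$u,\qquad v,\qquad u^2(1-uv^2).$$

Since $B$ reduces to $v$, it has an irreducible factor $B_1$ of multiplicity one that involves $v$. In particular, $B_1$ does not divide $a$. View $AB-1$ as a polynomial in $u$. The prime $B_1$ divides every coefficient except the constant one, and $B_1^2$ does not divide the leading coefficient $aB$. Eisenstein's criterion, applied to the reversed polynomial, gives
$$AB-1=P_0P_1,$$
where $P_1$ is irreducible and $P_0$ is the greatest common divisor of the coefficients.

The factor $P_0$ divides $aB$ and is coprime to $B$, so it divides $a$. Hence $P_0$ has no zeros with $\xi,\eta>0$, and $P_1$ reduces to a nonzero constant multiple of $uv-1$. As $uv-1$ does not divide $u^2(1-uv^2)$, the polynomial $P_1$ does not divide $C$. The variety $P_1=C=0$ in $\mathbb C^4$ therefore has dimension at most 2.

Suppose the set of solutions is uncountable. A real-analytic set is either discrete or contains a nonconstant analytic arc, so there is such an arc $(x(t),y(t))$ of solutions. Along it, the field $\mathbb C(x,y,e^x,e^y)=\mathbb C(u,v,\xi,\eta)$ has transcendence degree at most 2. Ax's theorem, applied to $x(t)-x(0)$ and $y(t)-y(0)$, shows that the arc lies on a line. The entire function
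$$xy(AB-1)=(1-bxF_{xx})(1-byF_{yy})-xy$$
then vanishes on that whole line. But it equals 1 on both axes, because $F(x,0)=x$ and $F(0,y)=y$. Every line meets an axis, which is a contradiction. ∎

### 5.2 Proof of Lemma 3.6

Since $A(t,t)<1$, the matrix of Definition 3.3 has a negative eigenvalue at $(t,t)$. So for all $q$ near 1, the point $(t,qt)$ lies in $(0,1/\gamma)^2$ and is not stable. Points near the origin are stable, because $A$ and $B$ tend to infinity there.

On each segment from the origin to $(t,qt)$, take the first point that is not stable. This gives uncountably many points with $AB=1$, each a limit of stable points. By Lemma 5.1, one of them, $z^*$, has $C\ne0$.

For $z=(x,y)$, define
$$\psi_z(x',y')=-x'\log x'-y'\log y'-x'y'+bF(x',y)+bF(x,y').$$
At $z^*$, the second derivative of $\psi_{z^*}$ in the direction $(1,-A)$ is $A-A^2B=0$. The third derivative is $-A_x+A^3B_y=C\ne0$. Hence some $w\in(0,\infty)^2$ satisfies
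$$\psi_z(w)-\psi_z(z)-\langle\nabla\psi_z(z),w-z\rangle>0\tag{6}$$
for $z=z^*$. By continuity, (6) also holds for some stable $z\in(0,1/\gamma)^2$.

Let $\rho_p$ have mass $p$ at $w$ and mass $1-p$ at $z-\frac p{1-p}(w-z)$. Its mean is $z$, and the derivative of $\Phi(\rho_p)$ at $p=0$ is the left side of (6). So $\Phi(\rho_p)>\Phi(\delta_z)$ for small $p>0$, and $z$ is metastable. ∎

### 5.3 Proof of Lemma 3.7

Differentiating $F$ and using $\tau_{ij}=\tau_{ji}$ gives
$$\theta(1)=\sum_{m=1}^\ell c_me^{-m},\qquad c_m=\sum_{i+j=m}\tau_{ij}\Big((i-j)^2-\frac m2\Big).$$
We show that $c_m<0$ for every $m\ge2$, and that $\sum_{m\ge1}c_me^{-m}=0$. Together these imply the lemma.

The number $m!\,\tau_{ij}$ counts properly two-colored labelled trees on $m$ vertices with $i$ vertices of the first color. For such a tree, $(i-j)^2=\sum_{u,v}(-1)^{\operatorname{dist}(u,v)}$. By Cayley's formula for rooted forests, there are $h\,(m)_h\,m^{m-h-1}$ triples consisting of a tree and vertices $u,v$ whose connecting path has $h$ vertices. Here $(m)_h$ is the falling factorial. Thus $c_m=\frac{m^{m-1}}{m!}(2q_m-1)$, where
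$$q_m=\sum_{h=1}^m(-1)^{h-1}\frac{h\,(m)_h}{m^h}=\int_0^\infty x\Big(1-\frac xm\Big)^{m-1}e^{-x}\,dx.$$
We have $q_m\ge0$, since it is a positive multiple of a sum of squares, and $q_2=0$. For $m\ge3$, splitting the integral at $x=m$ gives
$$q_m\le\Big(2-\frac1m\Big)^{-2}+\frac{2\,m!\,e^{-m}}{m^{m-1}}\le\frac9{25}+2e^{-3}<\frac12.$$
So $c_m<0$ for $m\ge2$.

Let $T(\zeta)=\sum_mm^{m-1}\zeta^m/m!$ be the generating function of rooted trees. A tree with a marked directed path on $h$ vertices is a sequence of $h$ rooted trees. Therefore
$$\sum_mc_m\zeta^m=\frac{2T}{1+T}-T\qquad(0\le\zeta<1/e).$$
The series converges absolutely at $\zeta=1/e$, where $T=1$. Its value there is 0. ∎

## 6 Proof of Polynomial Mixing for Smaller Activation Rates

We prove Theorem 2.3 by analyzing the heat-bath Glauber dynamics for $\pi$ and comparing it with $\mathcal{MC}_{\rm flip}$. Note that $\beta\le2\alpha$.

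### 6.1 Influence of a Single Vertex

Fix $\sigma$ and a vertex $v$ with color $a$. For $w\ne v$ and a color $g$ available at $w$, give $w$ color $g$ and set
$$\Gamma(w,g)=K_G-K_{G-v}-K_{G-w}+K_{G-v-w},$$
where the subscript is the graph in which clusters are counted.

**Lemma 6.1.** *There are numbers $m_w\in\{0,-1,-2\}$ such that $\sum_{w,g}|\Gamma(w,g)-m_w|=O_\ell(\Delta^2)$.*

*Proof.* Only color pairs containing both $a$ and $g$ contribute to $\Gamma$. For such a pair, let $H$ be its two-colored subgraph in $G-v-w$. Let $q$ be the number of small components of $H$ adjacent to both $v$ and $w$. The pair contributes 0 if $v,w$ lie in different components of $H+v+w$. Otherwise it contributes
$$q+\chi_{vw}-\chi_v-\chi_w,$$
where the indicators record whether the component containing the added vertices is small in $H+v+w$, $H+v$ and $H+w$, respectively.

The sum of $q$ over all $w$, $g$ and pairs is $O_\ell(\Delta^2)$. Indeed, each counted component contains a neighbor $u$ of $v$, and the pair is then $\{a,\sigma(u)\}$. In the component of $u$ for this pair in $G-v$, under $\sigma$, fix a connected set $U\ni u$ with $\ell+1$ vertices, or take the whole component if it is smaller. Then $w$ must belong to $U$ or be adjacent to it. This leaves $O_\ell(\Delta)$ choices of $(w,g)$ for each $u$.

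If $w$ is not adjacent to $v$, the contribution vanishes when $q=0$, since any shared component is then large. Its absolute value is therefore at most $3q$, and we take $m_w=0$.

If $w$ is adjacent to $v$, only the pair $\{a,g\}$ contributes, and $|\Gamma|\le q+2$. For all but $\Delta$ colors $g$, the vertex $v$ is isolated in $H+v$. For these colors, $\Gamma=-2$ if the component of $w$ in $H+w$ has exactly $\ell$ vertices, and $\Gamma=-1$ otherwise.

Let $d$ be the number of neighbors of $w$, other than $v$, with color $a$. If $d\ge\ell$, that component always has more than $\ell$ vertices. If $d<\ell$, it has exactly $d+1$ vertices for all but $\ell\Delta$ colors. So $\Gamma(w,g)$ takes one value $m_w$ for all but $O_\ell(\Delta)$ colors. Summing over the neighbors $w$ finishes the proof. ∎

Recoloring one vertex changes $K$ by at most $2\Delta$. So the conditional law of $w$, given the other colors, assigns probability at most $e^{2\beta\Delta}/(k-\Delta)$ to each color, both in $G$ and in $G-v$. The law in $G$ is obtained from the law in $G-v$ by reweighting with $e^{\beta(\Gamma(w,g)-m_w)}$, and by forbidding $a$ if $w$ is adjacent to $v$. By Lemma 6.1, the total variation distances between these two laws sum, over $w$, to
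$$\frac{e^{O(\beta\Delta)}}k\cdot O_\ell(\Delta+\beta\Delta^2).$$
This is at most $1/8$ when $c$ is small and $\gamma_0$ is large.

Now apply path coupling [BD], measuring distance by the least number of proper single-vertex recolorings. Take two colorings that differ only at $v$, and couple each update optimally. Updating $v$ makes them equal. By the triangle inequality through $G-v$, the probabilities of a new disagreement at the other vertices $w$ sum to at most $1/4$. Such a disagreement leaves distance at most 3, since we can give $v$ a spare color, correct $w$, and then correct $v$.

The expected distance is thus at most $1-1/(2n)$, so the spectral gap is at least $1/(2n)$. Each single-vertex move has probability at most $1/n$. Hence every function $\phi$ satisfies
$$\operatorname{Var}_\pi\phi\le\sum_\sigma\pi(\sigma)\sum_{S}\big(\phi(\sigma)-\phi(\sigma^S)\big)^2,\tag{7}$$
where $S$ ranges over the nontrivial one-vertex clusters of $\sigma$.

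### 6.2 Proof of Theorem 2.3

Let $\phi$ be a mean-zero eigenfunction of $\mathcal{MC}_{\rm flip}$ with eigenvalue $\lambda$. For either sign, put
$$\mathcal E^\pm=\sum_{\sigma,I}\omega(\sigma,I)\big(\phi(\sigma)\pm\phi(\sigma^I)\big)^2=2(1\pm\lambda)\operatorname{Var}_\pi\phi.$$
For $S\in I$,
$$\big(\phi(\sigma)-\phi(\sigma^S)\big)^2\le2\big(\phi(\sigma)\pm\phi(\sigma^I)\big)^2+2\big(\phi(\sigma^S)\pm\phi(\sigma^I)\big)^2.\tag{8}$$
A flipped cluster blocks no active cluster, so deactivating $S$ turns the outcome $I$ into $I\setminus\{S\}$. With Lemma 3.1 and $\alpha\le1/2$, this gives
$$\omega(\sigma,I)=\omega(\sigma^S,I)\le\omega(\sigma^S,I\setminus\{S\}).$$

Multiply (8) by $\omega(\sigma,I)$ and sum over $\sigma$, $I$ and $S\in I$. We have $|I|\le n$, and each pair $(\sigma^S,I\setminus\{S\})$ arises at most $nk$ times. So the right side is at most $4nk\,\mathcal E^\pm$.

A one-vertex cluster conflicts with at most $k+2\Delta$ others, so it flips with probability at least $\alpha f_1(1-\alpha)^{3k}$. By (7), the left side is at least $\alpha f_1(1-\alpha)^{3k}\operatorname{Var}_\pi\phi$.

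Hence $1-|\lambda|=\Omega(1/n)$. Since $\log(1/\pi_{\min})\le n\log k+\beta nk$, the mixing time is $O(n^2)$. ∎
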